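# A SHARP DINI THRESHOLD FOR SHAPE SENSITIVITY ANALYSIS VIA SADDLE POINTS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Min Max theorems of Delfour and Zolésio differentiate a cost without differentiating the state. We ask which costs can be reached in this way. Fix a particular Neumann problem for the Helmholtz equation in $\mathbb R^3$, a linear observation, a linear flow and a short time interval. We show that every function with a Dini continuous derivative is the cost, along this flow, of some bounded connected non-Lipschitz domain. The saddle point is unique and continuous at all times, yet the material derivative exists at no time, even weakly in $L^2$. Dini's condition is sharp. For any other modulus $\omega$, a generic function of class $C^{1,\omega}$ is not the saddle value of any Lagrangian with bounded multipliers in a Hilbert or UMD space and data uniformly $C^2$ in the parameter. For abstract linear problems, affine in the parameter, with unique and weakly continuous state and adjoint, we find the range exactly. It consists of the operator Lipschitz functions in Hilbert spaces, and of all differentiable Lipschitz functions in reflexive spaces.

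**Key words.** shape sensitivity analysis, minimax, material derivative, Dini condition

**AMS subject classifications.** 49Q12, 49K35, 35J05, 47A55

## 1. Introduction

Along a flow of domains $\Omega_t$, a cost constrained by a state equation is the Min Max $g(t)$ of a Lagrangian $G(t,x,y)$. Suppose that $G$ has a unique saddle point $(x_t,y_t)$, continuous in $t$, and that $\partial_tG$ is continuous. Then Delfour and Zolésio [1, Thm. 1] obtain

$$dg(t)=\partial_tG(t,x_t,y_t).\tag{1.1}$$

Correa and Seeger [1] allow several saddle points. The attraction of (1.1) is that the state need only be continuous in $t$. If the data are smooth in $t$ and the implicit function theorem applies to the optimality system, then $g$ is smooth as well. One can therefore measure what (1.1) adds by asking which nonsmooth functions $g$ it reaches from smooth data.

We answer this question on the scale of moduli of continuity. Consider the problem

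$$-\Delta y-y=x_1\ \text{ in }\Omega,\qquad \frac{\partial y}{\partial n}=0\ \text{ on }\partial\Omega,\qquad J(\Omega)=\int_\Omega x_2\,y\,dx\tag{1.2}$$

in $\mathbb R^3$, with the velocity field $V(x)=\frac12(-x_1,x_2,0)$ and a fixed short interval $I=[0,\tau]$. Our main result, Theorem 3, says that the following properties of a modulus $\omega$ are equivalent.

* Dini's condition $\int_0^1\omega(r)\,dr/r<\infty$ holds.
* Every $g\in C^{1,\omega}(I)$ equals $J(\Omega_t)$ for some bounded domain to which (1.1) applies at every $t$.
* Every $g\in C^{1,\omega}(I)$ is the saddle value of some Lagrangian with bounded multipliers in a Hilbert space and data uniformly $C^2$ in $t$, in the sense of § 2.

On this scale the single problem (1.2) thus goes as far as all such Lagrangians together, including those with nonlinear state equations or nondifferentiable observations.

In § 2 we prove an estimate satisfied by all saddle values. The saddle point inequalities enclose the difference quotients of $g$ between two bounds, and the Hilbert transform controls the gap between them. In § 3 we construct a function which violates the estimate, for each modulus that fails Dini's condition. In § 4 we construct the domains, which are stacks of nearly circular plates joined by small windows. Their states can be made to violate any given modulus of continuity at every time.

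The last two sections examine the hypotheses. In § 5 we find the exact range of the linear control theorem of Delfour and Zolésio [1, Thm. 2] for linear costs and affine dependence on $t$. The answer shows that the obstruction disappears in general reflexive spaces. In § 6 we show that it also disappears when saddle points are not required.

Earlier work mainly gives sufficient conditions for formulas such as (1.1). Ito, Kunisch and Peichl [1] rearrange the difference quotient of the cost, using a Lipschitz or Hölder estimate on the state. Their method covers an example with a nondifferentiable state (cf. Sturm [2, Rem. 2.12], where increments of order $o(t^{1/2})$ are required). Sturm [1] and Delfour and Sturm [1] replace the saddle point by an averaged adjoint. Laurain, Lopes and Nakasato [1] compare the averaged adjoint with an approach through the implicit function theorem. We know of no earlier description of the costs that these methods reach, nor of a shape problem with polynomial data for which (1.1) holds at all times and the material derivative exists at none.

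The nearest negative results belong to operator theory. Peller [1] obtained necessary conditions for the difference quotients of $g$ to *equal* inner products of bounded vectors. A saddle point provides only an inequality, which every convex Lipschitz function also satisfies, so those results do not apply directly. Other borrowed ideas are credited where they are used.

*Notation.* All spaces are real, and $I=[0,\tau]$ with $0<\tau\le1$. The number $\tau$ is arbitrary except in § 4, where it is a small absolute constant. A *modulus* is a continuous concave nondecreasing function $\omega:\mathbb R^+\to\mathbb R^+$ which vanishes exactly at $0$. The Banach space $C^{1,\omega}(I)$ consists of the $g\in C^1(I)$ with $|g'(s)-g'(t)|\le C\omega(|s-t|)$. We write
$$[g](s,t)=\frac{g(s)-g(t)}{s-t},$$
and $[g](t,t)=g'(t)$ when this derivative exists.

## 2. An estimate for the value of a Lagrangian with saddle points

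Let $Y$ be a Banach space, $\mathcal B$ a subset of $Y$, and $\mathcal A$ any set. By a *Lagrangian* we mean a functional

$$G(t,x,y)=F(t,x)+\langle\Psi(t,x),y\rangle-H(t,y),\qquad (t,x,y)\in I\times\mathcal A\times\mathcal B,\tag{2.1}$$

where $F$ and $H$ are real valued and $\Psi$ takes values in $Y'$. A cost $F$ with state equation $\Psi=0$ corresponds to $\mathcal B=Y$ and $H=0$.

A function $g:I\to\mathbb R$ is a *saddle value over $Y$* if some Lagrangian satisfies the following two hypotheses.

**(S1)** For each $t\in I$ there is $(x_t,y_t)\in\mathcal A\times\mathcal B$ such that
$$G(t,x_t,y)\le g(t)\le G(t,x,y_t)\qquad\forall x\in\mathcal A,\ \forall y\in\mathcal B.$$

**(S2)** There is a constant $\gamma$ such that, for each $t\in I$, $\|y_t\|\le\gamma$ and the maps $F(\cdot,x_t)$, $\Psi(\cdot,x_t)$, $H(\cdot,y_t)$ are $C^2$ on $I$, with first and second derivatives bounded by $\gamma$.

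We assume no convexity or regularity in $x$, and no uniqueness or continuity of the saddle points.

**LEMMA 1.** *Let $g$ be a saddle value over $Y$, and let $Z=Y\times\mathbb R^2$. There are bounded families $u_t\in Z'$ and $v_t\in Z$ such that*

$$g(s)-g(t)\le(s-t)\langle u_t,v_s\rangle\qquad\forall s,t\in I.\tag{2.2}$$

*Proof.* As in the proof of (1.1), hypothesis (S1) gives
$$g(s)-g(t)\le G(s,x_t,y_s)-G(t,x_t,y_s).$$
Expand $F(\cdot,x_t)$ and $\Psi(\cdot,x_t)$ to first order at $t$, and $H(\cdot,y_s)$ at $s$. By (S2) the total remainder is at most $c(s-t)^2$, where $c=\gamma+\gamma^2/2$. Hence (2.2) holds with
$$u_t=\big(\partial_t\Psi(t,x_t),\ \partial_tF(t,x_t)-ct,\ 1\big),\qquad v_s=\big(y_s,\ 1,\ cs-\partial_tH(s,y_s)\big).\qquad\square$$

Let $N=2^L$. A *dyadic block* is a set $Q$ with at least two elements obtained from $\{1,\dots,N\}$ by repeated halving, the whole set included. Its Haar vector $h_Q$ equals $|Q|^{-1/2}$ on the first half of $Q$, $-|Q|^{-1/2}$ on the second half, and $0$ elsewhere. Consider the $N\times N$ matrices

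$$S_{ij}=\sum_Q\pm\,h_Q(i)h_Q(j),\qquad R_{ij}=\frac1{j-i}\ \ (i\ne j),\quad R_{ii}=0,\tag{2.3}$$

with one arbitrary sign for each $Q$.

If $Z$ is a Hilbert space, both matrices have norm at most $\beta=\pi$ on $\ell^2_N(Z)$, by orthogonality and Hilbert's inequality. If $Z$ is a UMD space, they have norm at most some $\beta=\beta(Z)$, independent of $N$ and of the signs. For $S$ this is the definition of UMD applied to dyadic martingales. For $R$ it is the boundedness of the discrete Hilbert transform (Berkson, Gillespie and Muhly [1]). Closed subspaces of $L^p$ and $W^{k,p}$, $1<p<\infty$, are UMD, and so is $Y\times\mathbb R^2$ when $Y$ is.

**PROPOSITION 1.** *Let $g$ be a saddle value over a UMD space. There is a constant $C$ such that, for every $N=2^L$ and all $t_1<\dots<t_N$ in $I$,*

$$\frac1N\sum_Q\Big|\sum_{i\ne j}h_Q(i)h_Q(j)\,[g](t_i,t_j)\Big|\le C.\tag{2.4}$$

*Proof.* Put $d_{ij}=[g](t_i,t_j)$ for $i\neq j$. With the families of Lemma 1, put
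$$K_{ij}=\langle u_{t_i},v_{t_j}\rangle,\qquad \Gamma=\sup_t\|u_t\|\,\sup_t\|v_t\|.$$
The Cauchy–Schwarz inequality gives

$$\Big|\sum_{i,j}S_{ij}K_{ij}\Big|\le\beta\Gamma N,\qquad\Big|\sum_{i,j}R_{ij}K_{ij}\Big|\le\beta\Gamma N.\tag{2.5}$$

For $i<j$, inequality (2.2) used in both orders gives $K_{ji}\le d_{ij}=d_{ji}\le K_{ij}$. The absolute values in the following sum can therefore be removed:

$$\sum_{i\ne j}\frac{|d_{ij}-K_{ij}|}{|i-j|}=\sum_{i<j}\frac{K_{ij}-K_{ji}}{j-i}=\sum_{i,j}R_{ij}K_{ij}\le\beta\Gamma N.\tag{2.6}$$

Choose the signs in (2.3) so that the left side of (2.4) equals $N^{-1}\sum_{i\ne j}S_{ij}d_{ij}$. The blocks containing both $i$ and $j$ have distinct dyadic sizes, all greater than $|i-j|$. Thus $|S_{ij}|\le2/|i-j|$ for $i\neq j$, and $|S_{ii}|\le1$. By (2.5) and (2.6),
$$\sum_{i\ne j}S_{ij}d_{ij}=\sum_{i,j}S_{ij}K_{ij}-\sum_iS_{ii}K_{ii}+\sum_{i\ne j}S_{ij}(d_{ij}-K_{ij})\le(1+3\beta)\Gamma N.\qquad\square$$

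*Remark 2.1.* When $d_{ij}=K_{ij}$ and $Z$ is a Hilbert space, (2.4) is a trace norm test of the kind used by Peller [1]. Estimate (2.6) is what allows a mere inequality in (2.2).

## 3. Continuously differentiable functions which are not saddle values

We now test (2.4) on a Cantor set where the difference quotients change sign from each scale to the next.

**THEOREM 1.** *Let $\omega$ be a modulus with $\int_0^1\omega(r)\,dr/r=\infty$. There is a dense $G_\delta$ subset of $C^{1,\omega}(I)$ none of whose elements is a saddle value over any UMD space, in particular over any Hilbert space.*

*Proof.* (i) *Construction of one function.* Put $\omega_k=\omega(\tau10^{-k})$. This sequence is nonincreasing and $\sum\omega_k=\infty$. For a sequence $\xi=(\xi_k)_{k\ge1}$ of zeros and ones, define
$$t(\xi)=\tau\sum_k\xi_k10^{-k},\qquad g(t(\xi))=\tau\sum_k(-1)^k\omega_k\,\xi_k10^{-k}.$$
The points $t(\xi)$ form a compact null set $\mathcal C\subset[0,\tau/9]$.

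Suppose that $\xi$ and $\xi'$ first differ at index $k$, with $\xi_k=1$. The increments of $t$ and $g$ are then $\tau10^{-k}(1+\alpha)$ and $\tau10^{-k}\omega_k((-1)^k+\alpha')$, with $|\alpha|,|\alpha'|\le1/9$. Hence

$$\big|[g](t(\xi),t(\xi'))-(-1)^k\omega_k\big|\le\omega_k/4.\tag{3.1}$$

By the concavity of $\omega$, it follows that $|g(s)-g(t)|\le C|s-t|\,\omega(|s-t|)$ on $\mathcal C$.

Extend $g$ to each gap of $\mathcal C$ by the cubic with the given end values and zero end derivatives, and to $[\tau/9,\tau]$ by a constant. On a gap of length $d$ we have $|g''|\le C\omega(d)/d$.

Let $q=g'$ off $\mathcal C$ and $q=0$ on $\mathcal C$. Concavity gives $|q(s)-q(t)|\le C\omega(|s-t|)$ on the closure of each gap. The same bound follows on $I$, with a larger constant, by inserting the extreme points of $\mathcal C\cap[s,t]$. Since $g$ is Lipschitz and $\mathcal C$ is null, $g$ is a primitive of $q$. Thus $g\in C^{1,\omega}(I)$.

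(ii) *Failure of (2.4).* Let $t_1<\dots<t_N$, $N=2^L$, be the points $t(\xi)$ with $\xi_k=0$ for $k>L$. Denote by $p_L(g)$ the left side of (2.4) for these points.

A dyadic block $Q$ is obtained by fixing the first $k-1$ digits, for some $1\le k\le L$. For $k\le l\le L$, exactly $|Q|^22^{k-l-1}$ ordered pairs in $Q$ first differ at index $l$. For these pairs $h_Q(i)h_Q(j)$ equals $-1/|Q|$ if $l=k$, and $1/|Q|$ if $l>k$. By (3.1),
$$\frac1{|Q|}\sum_{i\ne j}h_Q(i)h_Q(j)[g](t_i,t_j)=(-1)^{k+1}\frac{\omega_k}2+\sum_{l=k+1}^L(-1)^l2^{k-l-1}\omega_l+\theta,\qquad|\theta|\le\frac{\omega_k}4.$$
The sum over $l$ alternates and its terms decrease in size. It is therefore zero or has the sign $(-1)^{k+1}$, so the right side has absolute value at least $\omega_k/4$. For each $k$ the blocks partition $\{1,\dots,N\}$. Consequently
$$p_L(g)\ge\frac14\sum_{k=1}^L\omega_k\longrightarrow\infty.$$

(iii) *Genericity.* The $p_L$ are continuous seminorms on $C^{1,\omega}(I)$, and they are unbounded at one point. By the Banach–Steinhaus theorem they are unbounded at every point of a dense $G_\delta$ set. Proposition 1 completes the proof. $\square$

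## 4. A shape problem with prescribed cost and no material derivative

### 4.1. The problem and its Lagrangian

The flow of $V$ is $T_t=\operatorname{diag}(e^{-t/2},e^{t/2},1)$. For a bounded open set $\Omega\subset\mathbb R^3$, let $\Omega_t=T_t(\Omega)$. Problem (1.2) is understood in the weak sense in $H^1(\Omega_t)$. Transported to $\Omega$, its bilinear form is

$$a_t(\varphi,\psi)=\int_\Omega\big[e^t\partial_1\varphi\,\partial_1\psi+e^{-t}\partial_2\varphi\,\partial_2\psi+\partial_3\varphi\,\partial_3\psi-\varphi\psi\big]dx.$$

With $(\cdot,\cdot)$ denoting the $L^2$ product, its Lagrangian on $H^1(\Omega)\times H^1(\Omega)$ is

$$G(t,\varphi,\psi)=e^{t/2}(x_2,\varphi)+a_t(\varphi,\psi)-e^{-t/2}(x_1,\psi).\tag{4.1}$$

The saddle points of $G$ are exactly the pairs $(y^t,p^t)$ of a transported state and adjoint:

$$a_t(y^t,\psi)=e^{-t/2}(x_1,\psi),\qquad a_t(\varphi,p^t)=-e^{t/2}(x_2,\varphi)\qquad\forall\varphi,\psi\in H^1(\Omega).\tag{4.2}$$

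Call $\Omega$ *admissible* if (4.2) has exactly one solution for each $t\in I$, and $t\mapsto(y^t,p^t)$ is continuous in the $H^1(\Omega)$ norm. We then write
$$J_\Omega(t)=J(\Omega_t)=e^{t/2}(x_2,y^t).$$
For an admissible set the hypotheses of (1.1) hold at every $t$. By (4.2) the contributions of the two linear terms of $G$ cancel, and the formula reads

$$J_\Omega'(t)=\int_\Omega\big[e^t\partial_1y^t\,\partial_1p^t-e^{-t}\partial_2y^t\,\partial_2p^t\big]dx.\tag{4.3}$$

The material derivative, when it exists, is the derivative of $t\mapsto y^t$.

### 4.2. Nearly circular ellipses

Let $\mathcal J_k$ denote the Bessel functions. Let $D\subset\mathbb R^2$ be the disc centered at $0$ whose radius, $1.84\ldots$, is the first positive zero of $\mathcal J_1'$. The first nonzero Neumann eigenvalue of $D$ is $1$. Its eigenspace $\mathcal N$ has the $L^2$-orthonormal basis
$$\phi_1=\nu\mathcal J_1(r)\cos\theta,\qquad\phi_2=\nu\mathcal J_1(r)\sin\theta,\qquad\nu>0.$$

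Define
$$\Lambda(\sigma,\varepsilon)=\begin{pmatrix}\sigma&\varepsilon\\ \varepsilon&-\sigma\end{pmatrix},\qquad M(\sigma,\varepsilon)=e^{-\Lambda(\sigma,0)/2}e^{-\Lambda(0,\varepsilon)/2},\qquad E(\sigma,\varepsilon)=M(\sigma,\varepsilon)D,$$
and $\rho=(\sigma^2+\varepsilon^2)^{1/2}$. In this family of ellipses the double eigenvalue splits conically, as at the diabolical points of Berry and Wilkinson [1]. The next lemma shows that the cost then resembles a Poisson kernel.

**LEMMA 2.** *There are constants $\rho_0\in\,]0,1]$ and $b,c_0>0$ with the following property. For $0<\rho\le\rho_0$, the Neumann problem for $-\Delta-1$ on $E(\sigma,\varepsilon)$ is uniquely solvable. Its solutions $y$ and $p$ with right sides $x_1$ and $-x_2$ satisfy, in $H^1(D)$,*

$$y\circ M=b\,\frac{\sigma\phi_1+\varepsilon\phi_2}{\rho^2}+O(1),\qquad p\circ M=b\,\frac{\sigma\phi_2-\varepsilon\phi_1}{\rho^2}+O(1).\tag{4.4}$$

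*The cost $\Phi_\varepsilon(\sigma)=\int_{E(\sigma,\varepsilon)}x_2y\,dx$ is smooth for $0<\rho\le\rho_0$, and*

$$\Phi_\varepsilon(\sigma)=\frac{c_0}\pi\,\frac\varepsilon{\sigma^2+\varepsilon^2}+O(1),\qquad\Phi_{-\varepsilon}=-\Phi_\varepsilon.\tag{4.5}$$

*Proof.* We have $\det M=1$ and $M^{-1}M^{-T}=\mathrm{Id}+\Lambda+O(\rho^2)$, where $\Lambda=\Lambda(\sigma,\varepsilon)$. The form transported to $D$ is therefore
$$\int_D\big[(\mathrm{Id}+\Lambda+O(\rho^2))\nabla\varphi\cdot\nabla\psi-\varphi\psi\big]dx.$$
Put $\alpha_0=\nu\mathcal J_0/2$ and $\alpha_2=-\nu\mathcal J_2/2$. The Bessel recurrences give
$$\nabla\phi_1=(\alpha_0+\alpha_2\cos2\theta,\ \alpha_2\sin2\theta),\qquad\nabla\phi_2=(\alpha_2\sin2\theta,\ \alpha_0-\alpha_2\cos2\theta).$$
Integrating in $\theta$, we find
$$\int_D\Lambda\nabla\phi_i\cdot\nabla\phi_j\,dx=\kappa\Lambda_{ij},\qquad\int_Dx_i\phi_j\,dx=m\delta_{ij},$$
where $\kappa=\int_D\alpha_0^2\,dx>0$ and $m>0$.

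At $\rho=0$ the form vanishes on $\mathcal N\times H^1(D)$ and defines an invertible operator $B$ on $\mathcal N^\perp$. Relative to $\mathcal N\oplus\mathcal N^\perp$, the perturbed operator is thus
$$\begin{pmatrix}\kappa\Lambda+O(\rho^2)&O(\rho)\\O(\rho)&B+O(\rho)\end{pmatrix}.$$
Write $y\circ M=n_1\phi_1+n_2\phi_2+w$ with $w\in\mathcal N^\perp$. The transported right side is $x_1+O(\rho)$. Eliminating $w$ leaves
$$(\kappa\Lambda+O(\rho^2))\,n=(m,0)^T+O(\rho).$$
Since $\Lambda^2=\rho^2\,\mathrm{Id}$, the matrix on the left is invertible for small $\rho>0$, with inverse $\Lambda/(\kappa\rho^2)+O(1)$. This gives unique solvability. It also gives $n=b(\sigma,\varepsilon)^T/\rho^2+O(1)$, with $b=m/\kappa$, and $w=O(1)$. The computation for $p$ is the same.

Integrating (4.4) against $(Mx)_2=x_2+O(\rho)$ gives the first part of (4.5), with $c_0=\pi mb$. The reflection $x_2\mapsto-x_2$ exchanges $E(\sigma,\varepsilon)$ and $E(\sigma,-\varepsilon)$, which gives the second part. Smoothness follows from the invertibility of the operator. $\square$

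We decrease $\rho_0$ so that all these ellipses lie between the centered discs of radii $1$ and $2$. We also require $3\tau\le\rho_0$.

### 4.3. Finite families of plates

A *plate* with parameters $(\lambda,\varepsilon,h)$ is a cylinder
$$P=E(-\lambda,\varepsilon)\times\,]z,z+h[,\qquad-\tau\le\lambda\le2\tau,\quad0<|\varepsilon|\le\tau,\quad0<h\le1.$$
The cross section of $T_t(P)$ is $E(t-\lambda,\varepsilon)$, to which Lemma 2 applies for all $t\in I$.

Functions independent of $x_3$ are orthogonal, for the form, to functions with zero vertical mean. On the latter the form is coercive, because $\pi^2/h^2>1$. So every plate is admissible, and its state and adjoint are the planar ones.

For a finite family $\mathcal F$ of plates with parameters $(\lambda_j,\varepsilon_j,h_j)$, define its cost and its *weight* by
$$J_{\mathcal F}(t)=\sum_jh_j\Phi_{\varepsilon_j}(t-\lambda_j),\qquad W(\mathcal F)=\max_{t\in I}\sum_j\frac{h_j}{(t-\lambda_j)^2+\varepsilon_j^2}.$$
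Let $y^t_{\mathcal F}$ and $p^t_{\mathcal F}$ be the state and adjoint of the disjoint union of the plates. By (4.4) and $\rho_0\le1$,

$$\|y_{\mathcal F}^t\|_{H^1}^2+\|p_{\mathcal F}^t\|_{H^1}^2\le CW(\mathcal F),\qquad\sum_jh_j\le W(\mathcal F).\tag{4.6}$$

An *atom of width* $\ell\in\,]0,\tau]$ is a function $u\in C^2(I)$ with $|u|\le\ell$, $|u'|\le1$ and $|u''|\le1/\ell$. Let $\mathcal D$ be the space of sums $g=\sum c_ku_k$, where the $u_k$ are atoms of arbitrary widths and $\sum|c_k|<\infty$. Its norm is the infimum of $\sum|c_k|$. This is a form of the Besov space $B^1_{\infty,1}(I)$. The inclusions $C^2(I)\subset\mathcal D\subset C^1(I)$ are continuous, and

$$C^{1,\omega}(I)\subset\mathcal D\quad\text{whenever}\quad\int_0^1\omega(r)\,dr/r<\infty.\tag{4.7}$$

To prove (4.7), extend $g$ to $\mathbb R$ by its tangents at the endpoints. Let $g_k$ be its mollification by an even kernel at scale $\ell_k=2^{-k}\tau$. Then
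$$|g-g_k|\le C\ell_k\omega(\ell_k),\qquad|g'-g_k'|\le C\omega(\ell_k),\qquad|g_k''|\le C\omega(\ell_k)/\ell_k.$$
So $g_0\in C^2(I)$, and $g_{k+1}-g_k$ is $C\omega(\ell_k)$ times an atom. Dini's condition makes these coefficients summable.

**LEMMA 3.** *If $\tau$ is a sufficiently small absolute constant, there is a constant $C_1$ with the following property. Whenever $\|r\|_{\mathcal D}<\eta$, some finite family $\mathcal P$ of plates satisfies*
$$\|r-J_{\mathcal P}\|_{\mathcal D}<\eta/2,\qquad W(\mathcal P)\le C_1\eta.$$

*Proof.* In this proof the constants $C$ do not depend on $\tau$.

(i) Let $u$ be an atom of width $\ell$. Continue it by its second order Taylor polynomials at the endpoints, and cut off at scale $\ell$. We obtain $u\in C^2(\mathbb R)$, supported in $[-\tau,2\tau]$, with $|u^{(j)}|\le C\ell^{1-j}$ for $j=0,1,2$.

Take $\varepsilon=\tau^2\ell$. Let $k=\Phi_\varepsilon/c_0$ on $[-2\tau,2\tau]$ and $k=0$ elsewhere, and let $\pi_\varepsilon(\sigma)=\varepsilon/(\pi(\sigma^2+\varepsilon^2))$. By (4.5),
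$$\|k-\pi_\varepsilon\|_{L^1(\mathbb R)}\le C\tau+\varepsilon/\tau\le C\tau.$$
Moreover $|u(t)-u(t-\sigma)|\le C\min(|\sigma|,\ell)\le C(\ell|\sigma|)^{1/2}$, so
$$\|u-\pi_\varepsilon*u\|_\infty\le C(\ell\varepsilon)^{1/2}=C\tau\ell.$$
Hence $w=u-k*u$ satisfies $|w|\le C\tau\ell$ and $|w''|\le C/\ell$ on $\mathbb R$. Landau's inequality gives $|w'|\le C\sqrt\tau$. On $I$, therefore, $w$ is $C\sqrt\tau$ times an atom of width $\sqrt\tau\,\ell$. We now fix $\tau$ so that, for every atom,

$$\|u-k*u\|_{\mathcal D}\le1/8.\tag{4.8}$$

(ii) Let $c>0$, and take a uniform grid $(\lambda_j)$ of mesh $\Delta$ in $[-\tau,2\tau]$. For each $j$ with $u(\lambda_j)\ne0$, take a plate with parameters
$$\big(\lambda_j,\ \varepsilon\operatorname{sgn}u(\lambda_j),\ c\Delta|u(\lambda_j)|/c_0\big).$$
For small $\Delta$ the thicknesses are at most $1$. By (4.5) the cost of this family is
$$\frac c{c_0}\sum_j\Delta\,u(\lambda_j)\Phi_\varepsilon(t-\lambda_j).$$
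This Riemann sum tends to $c\,k*u$ in $C^2(I)$ as $\Delta\to0$. By (4.8) it is within $c/4$ of $cu$ in $\mathcal D$ for small $\Delta$. If also $\Delta\le\varepsilon$, the weight is at most $Cc\ell/\varepsilon=C_1c$, where $C_1=C/\tau^2$.

(iii) Write $r=\sum c_ku_k$ with $c_k\ge0$ and $\sum c_k<\eta$. Discard a tail whose coefficients sum to less than $\eta/4$. Apply (ii) to each remaining nonzero term, and let $\mathcal P$ be the union of the resulting families. $\square$

The next families contribute nothing to the cost, but they make the state oscillate.

**LEMMA 4.** *There are constants $c_2,C_2>0$ with the following property. For each $\eta>0$ and all sufficiently small $\varepsilon>0$, there is a finite family $\mathcal Q$ with $J_{\mathcal Q}=0$, $W(\mathcal Q)\le C_2\eta$, and*
$$\|y^s_{\mathcal Q}-y^t_{\mathcal Q}\|_{L^2}\ge c_2\sqrt\eta\qquad\text{for all }s,t\in I\text{ with }|s-t|=\varepsilon.$$
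*The same lower bound holds for $p_{\mathcal Q}$.*

*Proof.* For each $\lambda\in\varepsilon\mathbb Z\cap I$ take the two plates $(\lambda,\pm\varepsilon,\eta\varepsilon^2)$. Their costs cancel by (4.5). The bound on the weight follows from $\sum_j(1+j^2)^{-1}<\infty$.

Given $s$ and $t$, choose $\lambda$ with $|t-\lambda|\le\varepsilon$. The vectors $v=(t-\lambda,\varepsilon)$ and $v'=(s-\lambda,\varepsilon)$ satisfy
$$\Big|\frac v{|v|^2}-\frac{v'}{|v'|^2}\Big|=\frac{|v-v'|}{|v||v'|}\ge\frac1{\sqrt{10}\,\varepsilon}.$$
On the plate $(\lambda,\varepsilon,\eta\varepsilon^2)$, the function $y^t\circ M(-\lambda,\varepsilon)$ is given by (4.4) with $\sigma=t-\lambda$. The $L^2$ norm of $y^s-y^t$ on this plate is therefore at least
$$\sqrt\eta\,\varepsilon\,\Big(\frac b{\sqrt{10}\,\varepsilon}-C\Big).$$
This proves the bound for small $\varepsilon$. The adjoint is treated in the same way. $\square$

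### 4.4. Joining the plates

Let $P_j=E_j\times\,]z_{j-1},z_j[$ be a finite or infinite sequence of plates, each resting on the preceding one. A *stack* is the union of the $P_j$ and of the *windows*
$$\{x_1^2+x_2^2<\delta_j^2,\ x_3=z_j\},\qquad0<\delta_j<1,$$
between consecutive plates. A stack is open and connected. Its space $H^1$ is the closed subspace of the Hilbert sum $\bigoplus_jH^1(P_j)$ in which the two traces on each window agree.

Opening small windows is thus a Galerkin approximation of the problem on the disjoint plates. We use the classical stability argument for indefinite forms (cf. Schatz [1]).

**LEMMA 5.** *Let $U$ be an admissible finite stack, or the empty set. Pile a nonempty finite family $\mathcal F$ on top of $U$, and let $U_\delta$ be the stack in which all the new windows have radius $\delta$. Put $\mathcal H=H^1(U)\times\prod_{P\in\mathcal F}H^1(P)$.*

(i) *For small $\delta$, $U_\delta$ is admissible. As $\delta\to0$, its state and adjoint converge in $C^2(I;\mathcal H)$ to those of $U$ and $\mathcal F$ taken separately. In particular $J_{U_\delta}\to J_U+J_{\mathcal F}$ in $C^2(I)$.*

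(ii) *Let $U\ne\emptyset$ and $\eta>0$. Let $\mathcal K$ be the set of solutions $\varphi\in H^1(U)$ of $a_t(\varphi,\cdot)=(q,\cdot)$ on $U$, for $t\in I$ and $\|q\|_{L^2(U)}\le1$. For small $\delta$, every element of $\mathcal K$ is within $\eta$, in $H^1(U)$, of a function with zero trace on the window above $U$.*

*Proof.* Functions which vanish near the centers of the new windows are dense in $\mathcal H$. To see this, approximate near each center, on each side, by a smooth function. Then cut it off in a ball of radius $O(\delta)$. In dimension three the cutoff makes an error $O(\delta^{1/2})$ in $H^1$. It follows that the orthogonal projections $\Pi_\delta$ of $\mathcal H$ onto $H^1(U_\delta)$ converge strongly to the identity.

(i) The embedding $\mathcal H\subset L^2$ is compact, and $a_t+2(\cdot,\cdot)$ is coercive uniformly in $t$. Since $a_t$ has no kernel in $\mathcal H$, it defines an isomorphism $\mathcal H\to\mathcal H'$. We claim that there is $c>0$ such that, for small $\delta$,

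$$\sup\{a_t(\varphi,\psi):\psi\in H^1(U_\delta),\ \|\psi\|\le1\}\ge c\|\varphi\|\qquad\forall\varphi\in H^1(U_\delta),\ \forall t\in I.\tag{4.9}$$

Otherwise there are $\delta_k\to0$, $t_k\to t$ and unit vectors $\varphi_k\in H^1(U_{\delta_k})$ for which the supremum tends to zero. We may assume that $\varphi_k$ converges weakly to some $\varphi$. Testing with $\Pi_{\delta_k}\psi$ gives $a_t(\varphi,\psi)=0$ for all $\psi\in\mathcal H$. Hence $\varphi=0$, and $\varphi_k\to0$ in $L^2$. Since also $a_{t_k}(\varphi_k,\varphi_k)\to0$, coercivity forces $\|\varphi_k\|\to0$, a contradiction.

By (4.9) and symmetry, $a_t$ defines an isomorphism of $H^1(U_\delta)$ onto its dual. So $U_\delta$ is admissible, with state and adjoint smooth in $t$.

Now let $f_\delta\to f$ in $C(I;\mathcal H')$. Let $w_\delta(t)$ and $w(t)$ solve the problems with these right sides in $H^1(U_\delta)$ and in $\mathcal H$, respectively. Applying (4.9) to $w_\delta-\Pi_\delta w$ gives
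$$\|w_\delta(t)-w(t)\|\le C\big(\|f_\delta(t)-f(t)\|+\|w(t)-\Pi_\delta w(t)\|\big).$$
The right side tends to zero uniformly in $t$, because $w(I)$ is compact. Apply this first to (4.2), and then successively to the equations obtained by differentiating (4.2) once and twice in $t$. This proves (i).

(ii) The embedding $L^2(U)\subset H^1(U)'$ is compact, and the solution operator is continuous in $t$. So $\mathcal K$ is relatively compact in $H^1(U)$. The subspaces of functions with zero trace on the window increase as $\delta$ decreases, and their union is dense. The distance to them therefore tends to zero uniformly on $\mathcal K$. $\square$

### 4.5. Construction of the domain

Let $\tau$ be the constant fixed in Lemma 3.

**THEOREM 2.** *Let $g\in\mathcal D$, for instance any function on $I$ with a Dini continuous derivative, and let $\varrho$ be any modulus. There is an admissible bounded connected open set $\Omega\subset\mathbb R^3$ such that*
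$$J(\Omega_t)=g(t)\qquad\forall t\in I,$$
*and such that, for every $t\in I$,*

$$\limsup_{s\to t}\frac{\|y^s-y^t\|_{L^2(\Omega)}}{\varrho(|s-t|)}=\limsup_{s\to t}\frac{\|p^s-p^t\|_{L^2(\Omega)}}{\varrho(|s-t|)}=\infty.\tag{4.10}$$

*Here $s\in I$ may be restricted to either side of $t$. In particular (4.3) holds at every time, while neither the state nor the adjoint has a one-sided material derivative at any time, even weakly in $L^2(\Omega)$.*

*Proof.* (i) *The finite stacks.* Choose $\eta_0>\|g\|_{\mathcal D}$ and put $\eta_n=2^{-n}\eta_0$. Starting from $U_0=\emptyset$, we construct admissible finite stacks $U_n$ with

$$\|g-J_{U_n}\|_{\mathcal D}<\eta_n.\tag{4.11}$$

Given $U_n$, Lemma 3 with $r=g-J_{U_n}$ and $\eta=\eta_n$ provides a family $\mathcal P_n$. Lemma 4 with $\eta=\eta_n$ provides a family $\mathcal Q_n$. We take its parameter $\varepsilon_n\le2^{-n}$ so small that $\varrho(\varepsilon_n)\le\eta_n$. The union $\mathcal F_n$ of these two families has weight at most $(C_1+C_2)\eta_n$.

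Pile $\mathcal F_n$ on $U_n$ and open windows to form $U_{n+1}$. Write $y_n$ for the state of $U_n$, and extend all functions by zero to the plates on which they are not defined. By Lemma 5, the radius of the new windows can be chosen so small that:

* $U_{n+1}$ is admissible and satisfies (4.11) with $n+1$ in place of $n$;
* the conclusion of Lemma 5(ii) holds for $U_n$ with $\eta=\eta_n$, if $n\ge1$;
* in the Hilbert sum of the spaces $H^1$ of the plates,

$$\max_{t\in I}\|y_{n+1}^t-y_n^t-y^t_{\mathcal F_n}\|\le\eta_n,\tag{4.12}$$

and the same bound holds for the adjoints.

Let $\Omega=\bigcup_nU_n$. This is a stack, and by (4.6) its height is at most $(C_1+C_2)\sum\eta_n$. So $\Omega$ is bounded, open and connected.

(ii) *Existence and continuity.* By (4.6) and (4.12),
$$\max_t\|y^t_{n+1}-y^t_n\|\le C\sqrt{\eta_n}+\eta_n.$$
Thus $y_n^t$ converges in the Hilbert sum, uniformly in $t$, to a continuous function $y^t$. The two traces of $y_n^t$ on a given window agree for all large $n$, so $y^t\in H^1(\Omega)$.

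If $\psi\in H^1(\Omega)$, its restriction to $U_n$ is a test function for $y_n^t$. Passing to the limit gives the first equation of (4.2) on $\Omega$. The adjoint is obtained in the same way. By (4.11),
$$e^{t/2}(x_2,y^t)=\lim_nJ_{U_n}(t)=g(t).$$

(iii) *Uniqueness.* Let $w\in H^1(\Omega)$ satisfy $a_t(w,\cdot)=0$. Fix $n\ge1$ and $q$ in the unit ball of $L^2(U_n)$. Let $\varphi\in H^1(U_n)$ solve $a_t(\varphi,\cdot)=(q,\cdot)$ on $U_n$.

By construction, some $\varphi_0\in H^1(U_n)$ with $\|\varphi-\varphi_0\|\le\eta_n$ has zero trace on the window above $U_n$. Its extension by zero belongs to $H^1(\Omega)$, so $a_t(\varphi_0,w)=0$. With all integrals taken over $U_n$,
$$|(q,w)|=|a_t(\varphi,w)|=|a_t(\varphi-\varphi_0,w)|\le C\eta_n\|w\|_{H^1(\Omega)}.$$
Hence $\|w\|_{L^2(U_n)}\to0$, and $w=0$. This proves that $\Omega$ is admissible.

(iv) *Oscillation.* On the plates of $\mathcal Q_n$, the functions $y_n$ and $y_{\mathcal F_k}$, $k>n$, vanish. Summing (4.12) from $n$ onward shows that, on those plates, $y^t$ differs from $y^t_{\mathcal Q_n}$ by at most $2\eta_n$ in norm. For $s,t\in I$ with $|s-t|=\varepsilon_n$, Lemma 4 now gives
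$$\|y^s-y^t\|_{L^2(\Omega)}\ge c_2\sqrt{\eta_n}-4\eta_n.$$
Since $\varrho(\varepsilon_n)\le\eta_n$, this proves (4.10) for $y$. The proof for $p$ is identical.

Finally, $\varrho(r)\ge\varrho(1)r$ on $[0,1]$. The one-sided difference quotients of $y$ and $p$ are therefore unbounded in $L^2(\Omega)$, and cannot converge weakly. $\square$

Theorems 1 and 2 together give the main result.

**THEOREM 3.** *Let $\tau$ be as in Theorem 2. For a modulus $\omega$ the following are equivalent:*

(a) $\int_0^1\omega(r)\,dr/r<\infty$;

(b) *every $g\in C^{1,\omega}(I)$ equals $J_\Omega$ for some admissible bounded connected open set $\Omega\subset\mathbb R^3$;*

(c) *every $g\in C^{1,\omega}(I)$ is a saddle value over some Hilbert space;*

(d) *every $g\in C^{1,\omega}(I)$ is a saddle value over some UMD space.*

*Proof.* By (4.7) and Theorem 2, (a) implies (b). For an admissible set, the Lagrangian (4.1) satisfies (S1) and (S2) with $Y=H^1(\Omega)$, so (b) implies (c). Hilbert spaces are UMD, so (c) implies (d). By Theorem 1, (d) implies (a). $\square$

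*Remark 4.1.* In Theorem 2 one may take $g=0$, or take for $g'$ a nowhere differentiable Hölder function. Thus the hypotheses of (1.1), even with polynomial data, imply no modulus of continuity for the state and no second derivative of the cost at any time.

*Remark 4.2.* The domains have cracks, and some irregularity is unavoidable. If $\Omega$ is admissible and $H^1(\Omega)\subset L^2(\Omega)$ is compact, the Fredholm alternative makes $y^t$ and $J_\Omega$ analytic in $t$. This excludes Lipschitz domains. Statement (4.10) concerns the norm on all of $\Omega$, and we make no claim about differentiability on compact subsets. We do not treat planar domains.

## 5. Linear control problems: the exact range

Let $X$ and $Y$ be Banach spaces. Let $A_t=A_0+tA_1:X\to Y'$ be bounded linear operators, and let $f\in Y'$ and $l\in X'$. Consider the state equation, adjoint equation and cost

$$A_tx_t=f,\qquad\langle l,x\rangle+\langle A_tx,y_t\rangle=0\quad\forall x\in X,\qquad g(t)=\langle l,x_t\rangle.\tag{5.1}$$

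For this problem, the hypotheses of Delfour and Zolésio [1, Thm. 2] reduce to the following one.

**(L)** For each $t\in I$ the solutions $x_t\in X$ and $y_t\in Y$ exist and are unique, and they are weakly continuous in $t$.

Under (L) the solutions are bounded on $I$. Since $A_t(x_s-x_t)=(t-s)A_1x_s$, we have

$$[g](s,t)=\langle A_1x_s,y_t\rangle\qquad(s\neq t).\tag{5.2}$$

So $g$ is Lipschitz and differentiable everywhere, and (5.2) also holds for $s=t$.

For the converse we use divided differences as states, a familiar device of realization theory (cf. Mayo and Antoulas [1]). The point which needs care is the uniqueness of the adjoint.

**LEMMA 6.** *Let $g$ be differentiable on $I$, and put $\chi_t=[g](\cdot,t)\in C(I)$. Let $Z$ be reflexive, and suppose that a bounded operator $S:Z\to C(I)$ maps some bounded family $(z_t)$ to $(\chi_t)$. Then $g$ is the cost of a problem (5.1) satisfying* (L) *in separable reflexive spaces. If $Z$ is a Hilbert space, these spaces can be taken to be Hilbert spaces.*

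*Proof.* After passing to $Z/\ker S$, we may assume that $S$ is injective. Evaluations at rational points then span a dense subspace of $Z'$, so $Z$ is separable.

Let $(\zeta_i)_{i\ge1}$ be dense in $Z$. For $i,j\ge1$ choose polynomials $P_{ij}$ with $\|S\zeta_i-P_{ij}\|_\infty\le4^{-i-j}$, and put $r_{ij}=2^{i+j}(S\zeta_i-P_{ij})$.

Let $Z_1$ be the $\ell^2$ sum of $Z$, $\ell^2(\mathbb N^2)$ and $\mathbb R$. Denote the variable in $I$ by $\lambda$. Define bounded operators $S_1:Z_1\to C(I)$ and $S_2:\ell^2(Z_1)\to C(I)$ by
$$S_1(z,a,c)=Sz+\sum_{i,j}a_{ij}r_{ij}+c,\qquad S_2\big((w_k)_{k\ge0}\big)=\sum_k(\lambda/2)^kS_1w_k.$$
Let $\mathcal E$ be the range of $S_2$, with the quotient norm. It is separable and reflexive, and it is a Hilbert space if $Z$ is. It embeds continuously in $C(I)$ and contains the polynomials. The family $(\chi_t)$ is bounded in $\mathcal E$. Multiplication by $\lambda$ is bounded on $\mathcal E$, since it is induced by twice the shift.

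The polynomials are dense in $\mathcal E$. Indeed $\|S\zeta_i-P_{ij}\|_{\mathcal E}\le2^{-i-j}$, so their closure contains each $S\zeta_i$. It therefore contains each $r_{ij}$, and hence the range of $S_1$. Being invariant under multiplication by $\lambda$, it is all of $\mathcal E$.

Now take
$$X=\mathcal E\times\mathbb R,\qquad Y=\mathcal E',\qquad A_t(\chi,c)=(\lambda-t)\chi+c,\qquad f=g,\qquad\langle l,(\chi,c)\rangle=c.$$
The identity $g=(\lambda-t)\chi_t+g(t)$ shows that $f\in\mathcal E=Y'$, and that $x_t=(\chi_t,g(t))$ is a state with cost $g(t)$. If $A_t(\chi,c)=0$, evaluation at $t$ gives $c=0$, and then $\chi=0$ by continuity. So the state is unique.

The functional $y_t=-\delta_t$, where $\delta_t$ is evaluation at $t$, solves the adjoint equation. Every polynomial $P$ equals $A_t([P](\cdot,t),P(t))$, so any solution takes the value $-P(t)$ on $P$. By density the adjoint is unique.

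Finally, $t\mapsto\delta_t$ is weakly continuous, because $\mathcal E$ is reflexive and consists of continuous functions. The map $t\mapsto\chi_t$ is bounded in $\mathcal E$ and continuous for pointwise convergence. By reflexivity it too is weakly continuous. $\square$

A continuous function $g$ is *operator Lipschitz* on $I$ if $\|g(A)-g(B)\|\le C\|A-B\|$ for all self-adjoint operators $A,B$ with spectra in $I$. We use the following known characterization (Aleksandrov and Peller [1, §§ 2.2, 3.1, 3.3]). The function $g$ is operator Lipschitz if and only if it is differentiable on $I$ and

$$[g](s,t)=(u_s,v_t)\qquad\forall s,t\in I\tag{5.3}$$

for two bounded families in a Hilbert space. For real $g$ the space may be taken real.

**THEOREM 4.** *Let $g:I\to\mathbb R$.*

(i) *$g$ is the cost of a problem (5.1) satisfying* (L) *in Hilbert spaces if and only if it is operator Lipschitz on $I$.*

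(ii) *$g$ is the cost of such a problem in Banach spaces if and only if it is Lipschitz and differentiable at every point of $I$. The spaces can then be taken separable and reflexive.*

*Proof.* In both cases necessity follows from (5.2).

For sufficiency in (i), start from (5.3). Let $Z$ be the closed span of the $v_t$, and put $(Sz)(s)=(u_s,z)$. Then $S$ is bounded for the supremum norm, and $Sv_t=\chi_t$ is continuous. So $S$ maps $Z$ into $C(I)$, and Lemma 6 applies.

For sufficiency in (ii), note that $[g]$ is bounded and separately continuous. By dominated convergence, $t\mapsto\chi_t$ is weakly continuous into $C(I)$, so its image is weakly compact. By Davis, Figiel, Johnson and Pełczyński [1], every weakly compact subset of a Banach space lies in the image of the unit ball of a reflexive space under a bounded operator. Lemma 6 applies again. $\square$

*Remark 5.1.* By (ii), every $C^1$ function is a saddle value over some reflexive space. So "UMD" cannot be replaced by "reflexive" in Theorems 1 and 3.

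*Remark 5.2.* For an admissible set $\Omega$, put $w^t=e^{t/2}y^t$ and $q^t=e^{-t/2}p^t$. Then (4.2) gives
$$J_\Omega(s)-J_\Omega(t)=(a_s-a_t)(w^s,q^t).$$
Since $(e^{\pm s}-e^{\pm t})/(s-t)=\pm\int_0^1e^{\pm\theta s}e^{\pm(1-\theta)t}d\theta$, the function $J_\Omega$ satisfies (5.3). The range of problem (1.2) thus lies between $\mathcal D$ and the operator Lipschitz class. We do not determine it exactly. The inclusion of the first class in the second is due to Peller [1], and the weight $W$ is modeled on the sufficient condition of Arazy, Barton and Friedman [1].

## 6. A Min Max without the saddle point hypothesis

The main theorem of Delfour and Zolésio [1, Thm. 3] does not assume saddle points. Its hypotheses (H1)–(H4) hold, in particular, when $\partial_tG$ is continuous, the inner maximizer is unique and continuous in $(t,x)$, and the outer minimizer is unique and continuous in $t$. In this setting there is no Dini threshold, even with one-dimensional variables.

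**PROPOSITION 2.** *Every $g\in C^1(I)$ is the Min Max over two compact intervals of a continuous Lagrangian (2.1) which is affine in $t$ and satisfies the three conditions just stated.*

*Proof.* For $0\le r\le\tau$ put
$$\mu(r)=r+\sup\{|g'(s)-g'(t)|:s,t\in I,\ |s-t|\le r\},$$
and extend $\mu$ as an odd function. It is continuous and strictly increasing. Take $\mathcal A=I$, $\mathcal B=[-\mu(\tau),\mu(\tau)]$ and
$$G(t,x,y)=g(x)+g'(x)(t-x)+(t-x)y-\int_0^y\mu^{-1}(v)\,dv.$$
Then $\partial_tG=g'(x)+y$ is continuous. The only maximizer in $y$ is $\mu(t-x)$, and
$$\max_yG(t,x,y)=g(x)+g'(x)(t-x)+\int_0^{|t-x|}\mu(r)\,dr\ \ge\ g(t)+\tfrac12(t-x)^2,$$
with equality at $x=t$. The only minimizer is therefore $x=t$, and the Min Max is $g(t)$. $\square$

Applied to a function from Theorem 1, this gives a Min Max which the theorem without saddle points differentiates at every $t\in[0,\tau[$. No augmentation or other reformulation can turn it into a problem satisfying (S1) and (S2) over a Hilbert or UMD space.
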